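# Overestimation and the sample complexity of average-reward Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-optimal policy for a weakly communicating Markov decision process with $S$ states, $A$ actions and optimal bias span $H$ can be learned from $\tilde O(SAH/\varepsilon^2)$ samples. For Q-learning without variance reduction, the best known bound is $\tilde O(SAH^3/\varepsilon^3)$. We show that the true order is $\tilde\Theta(SAH^2/\varepsilon^3)$. The lower bound needs only three states, and it holds for all deterministic schedules of step sizes, batch sizes, discount factors, anchors and averaging weights. The upper bound is attained by the classical iteration with a constant step size. Its last iterate estimates the optimal gain, and the greedy policy of its running maximum is $\varepsilon$-optimal. We also show that a schedule which keeps the rate $\varepsilon^{-3}$ without knowing $H$ must pay $H^3$ in place of $H^2$, up to logarithms.

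## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic model-free method of reinforcement learning. Versions for the long-run average reward go back to Abounadi et al. (2001); see also Wan et al. (2021). Their finite-sample analysis is difficult, because the average-reward Bellman operator is not a contraction.

The statistical benchmark is known. With a generative model, $\tilde\Theta(SAH/\varepsilon^2)$ samples are necessary and sufficient for weakly communicating Markov decision processes (MDPs), and a model-based method attains this rate (Wang et al., 2022; Zurek and Chen, 2024). Model-free methods reach the exponent $\varepsilon^{-2}$ with variance reduction (Zhang and Xie, 2023; Lee et al., 2025), or under additional contraction or reachability assumptions (Zhang et al., 2021; Chen et al., 2026). Other analyses of Q-learning give considerably larger exponents (Bravo and Cominetti, 2024; Bravo and Contreras, 2024; Jin et al., 2024).

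The best bound we know of for weakly communicating MDPs is due to Y. Jiao et al. (2026), whose Q-learning algorithm estimates the optimal gain from $\tilde O(SAH^3/\varepsilon^3)$ samples. They attribute the gap to the suboptimality of discounted Q-learning proved by Li et al. (2024). That lower bound, however, concerns the discounted problem and particular step sizes, and it scales as $\varepsilon^{-2}$. It leaves open whether some tuning of average-reward Q-learning achieves $\varepsilon^{-2}$, and which power of $H$ is correct. We answer both questions.

### 1.1 Our contribution

- We prove that Q-learning needs $\Omega(H^2/\varepsilon^3)$ samples per state-action pair when $\varepsilon\le c/\log H$ (Theorem 3.2). This holds for learning a policy and for estimating the gain. It covers every iteration that forms sub-convex combinations of empirical Bellman updates with deterministic weights.
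- We prove a matching upper bound, up to logarithms, for Q-learning with a constant step size (Theorem 3.6). Given $H$, it improves the bound of Y. Jiao et al. (2026) by a factor $H$, and it yields a stationary deterministic policy at the same cost.
- We determine the cost of not knowing $H$. One schedule attains $\tilde O(H^3/\varepsilon^3)$ for all $H$ at once, and at this rate in $\varepsilon$ the power of $H$ cannot be lowered (Corollary 3.8).
- A comparison in increasing convex order carries the lower bound on the bias over to noisy rewards and to randomly sampled asynchronous updates (Proposition 3.9).

## 2 Background

Throughout, $c$ and $C$ denote positive universal constants.

### 2.1 Average-reward Markov decision processes

An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and an unknown transition kernel $P$. We write $P_{s,a}f$ and $\operatorname{Var}_{s,a}(f)$ for the mean and variance of $f$ under $P(\cdot\mid s,a)$. The *gain* $g^\pi(s)$ of a stationary policy $\pi$ is its long-run average reward from $s$. It is the mean reward under some invariant distribution of the chain induced by $\pi$.

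In a weakly communicating MDP the optimal gain $g^*$ does not depend on the state, and the optimal bias function $h$ solves

$$
g^*+h(s)=\max_a\{r(s,a)+P_{s,a}h\} \tag{1}
$$

(cf. Puterman, 1994). For fixed $S$ and $A$, let $\mathcal M(H)$ be the class of such MDPs with $\max h-\min h\le H$. A policy is *$\varepsilon$-optimal* if $g^\pi(s)\ge g^*-\varepsilon$ for all $s$.

### 2.2 Q-learning schemes

In round $k=1,\dots,T$, a generative model returns $s_k(s,a)\sim P(\cdot\mid s,a)$ for every pair, independently over $k,s,a$. The total number of samples is $SAT$. The empirical Bellman operator is

$$
(\mathcal T_kQ)(s,a)=r(s,a)+\max_{a'}Q(s_k(s,a),a').
$$

Q-learning with step sizes $\eta_t\in[0,1]$ and discount factors $\gamma_t\in[0,1]$ is the recursion

$$
Q_t=(1-\eta_t)Q_{t-1}+\eta_t\,\mathcal T_t(\gamma_tQ_{t-1}),\qquad Q_0=0. \tag{QL}
$$

Our lower bound applies to the following stochastic version of the iteration of Mann (1953).

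**Definition 2.1.** A *scheme of length $T$* is given by deterministic weights $w_{kj}\ge0$, $1\le j<k\le T$, with $\sum_jw_{kj}\le1$, and by a finite nonempty set $\mathcal U$ of nonzero sub-probability vectors on $\{1,\dots,T\}$. It computes

$$
X_k=\sum_{j<k}w_{kj}Y_j,\qquad Y_k=\mathcal T_kX_k,\qquad \hat Q=\max_{u\in\mathcal U}\sum_ju_jY_j,
$$

where the maximum is entrywise. It returns a policy $\hat\pi$ that is greedy for $\hat Q$, and the gain estimate

$$
\hat g(s)=\max_a\hat Q(s,a)/\tau .
$$

Here $\tau>0$ is the constant value that $\hat Q$ takes when $r\equiv1$.

The weights may depend on $S,A,H,\varepsilon$ and $T$. The choice $X_t=\gamma_tQ_{t-1}$ gives (QL). Repeating the same $X_k$ gives mini-batches and frozen targets, and row sums below one give discounting and Halpern anchoring at zero. The output $\hat Q$ can be the last iterate, any weighted average, or the running maximum.

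Synchronous relative and differential Q-learning differ from (QL) with $\gamma_t=1$ only by multiples of the all-ones table. The greedy policies of their last or averaged iterates are therefore covered too.

**Definition 2.2.** Each of the following properties of a scheme is required to hold for every MDP in $\mathcal M(H)$.

- It is *$(\varepsilon,\delta)$-accurate for policies* if $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.
- It is *$(\varepsilon,\delta)$-accurate for the gain* if $\max_s|\hat g(s)-g^*|\le\varepsilon$ with probability at least $1-\delta$.
- It has *upward bias at most $\varepsilon$* if $\mathbb E\hat g(s)\le g^*+\varepsilon$ for all $s$.

### 2.3 The index chain

Fix a vector $u\in\mathcal U$ that attains $\tau$, and set $w_{T+1,j}=u_j$. Then $X_{T+1}:=\sum_ju_jY_j\le\hat Q$.

The weights define a decreasing Markov chain $\omega_0>\omega_1>\dots>\omega_N$. It jumps from $k$ to $j$ with probability $w_{kj}$ and stops with the remaining probability. We write $\mathbf P_k,\mathbf E_k$ for its law and expectation when $\omega_0=k$, and omit the subscript when $k=T+1$. The symbols $\mathbb P,\mathbb E$ refer to the samples.

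Let $o_k$ be the $\mathbf P$-probability of visiting $k$, and let $\tau_k=\mathbf E_kN$. Since $\tau_k=\sum_jw_{kj}(1+\tau_j)$, the table $X_k$ equals $\tau_k$ when $r\equiv1$. In particular, $\tau=\mathbf EN$.

### 2.4 A three-state MDP

Let $S,A\ge3$, $q\in(0,1/2]$, $\varepsilon\in(0,1/4]$ and $g=1/2+2\varepsilon$. The MDP $\mathsf M(q,\varepsilon)$ is as follows.

| State | Actions | Reward | Transition |
|---|---|---|---|
| $x$ | $1,2$ | $1$ | to $y$ with probability $q$, otherwise stay |
| $x$ | all others ("exit") | $g$ | to $z$ |
| $y$ | all | $0$ | to $x$ with probability $q$, otherwise stay |
| $z$ | all | $g$ | to $x$ with probability $1/(2AT)$, otherwise stay |

Any further states have reward $g$ and lead to $z$. This MDP is weakly communicating.

A deterministic policy that does not exit has gain $1/2=g-2\varepsilon$ from $x$. A policy that exits has gain $g$. Up to a constant, its bias is $h(y)=-g/q$ and $h=0$ elsewhere, and this function solves (1). Hence $g^*=g$ and $\mathsf M(q,\varepsilon)\in\mathcal M(1/q)$.

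## 3 Theoretical results

### 3.1 Comparison to a linear recursion

Run a scheme on $\mathsf M(q,\varepsilon)$. For $s\in\{x,y\}$ and $a\in\{1,2\}$, let $B_j(s,a)$ be the indicator of $s_j(s,a)\ne s$. These variables are independent and Bernoulli$(q)$. Define

$$
m_j=1-\tfrac12\sum_{s\in\{x,y\}}\sum_{a=1}^2B_j(s,a),\qquad D_k=\sum_{j<k}w_{kj}(1+m_jD_j),
$$

$$
Z_k(s)=\sum_{j<k}w_{kj}D_j\,\big(B_j(s,1)-B_j(s,2)\big),
$$

and set

$$
D=D_{T+1},\qquad \Gamma=\sum_{k\le T+1}o_k\min_{s\in\{x,y\}}|Z_k(s)| .
$$

The term $D$ measures the short-term attraction of the state $x$. The term $\Gamma$ measures the overestimation caused by maximizing over two equivalent actions (cf. Thrun and Schwartz, 1993; van Hasselt, 2010). Both are built from a scalar linear recursion that is decoupled from the maximization.

**Theorem 3.1.** *With probability at least $\frac14\mathbb P(D+\Gamma>6\varepsilon\tau)$, the policy $\hat\pi$ is not $\varepsilon$-optimal and $\hat g(x)>g^*+\varepsilon$. Moreover,*

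$$
\mathbb E\hat g(x)\ge\frac12+\frac{\mathbb E(D+\Gamma)}{2\tau}.
$$

*Proof.* Let $\sigma(x)=1$ and $\sigma(y)=-1$. For $s\in\{x,y\}$ put $W_k(s)=2\max_{a\le2}X_k(s,a)-\tau_k$. Discarding actions can only lower a maximum, so

$$
W_k(s)\ge\max_{a\le2}\sum_jw_{kj}\big[\sigma(s)+W_j(s_j(s,a))\big]. \tag{2}
$$

Define $U_k$ by the corresponding recursion with an average in place of the maximum:

$$
U_k(s)=\frac12\sum_{a=1}^2\sum_jw_{kj}\big[\sigma(s)+U_j(s_j(s,a))\big].
$$

By induction, $U_k(x)-U_k(y)=2D_k$, so that $U_j(s_j(s,a))=U_j(s)-2\sigma(s)B_j(s,a)D_j$. The maximum of two numbers is their average plus half their distance. Thus

$$
\max_{a\le2}\sum_jw_{kj}\big[\sigma(s)+U_j(s_j(s,a))\big]=U_k(s)+|Z_k(s)|. \tag{3}
$$

Let $\Gamma_k=\min_s|Z_k(s)|+\sum_jw_{kj}\Gamma_j$, so that $\Gamma_{T+1}=\Gamma$. Since $\Gamma_j$ does not depend on the state, (2), (3) and induction give $W_k(s)\ge U_k(s)+\Gamma_k$. In particular,

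$$
W_{T+1}(x)\ge\bar U+D+\Gamma,\qquad \bar U=\tfrac12\big(U_{T+1}(x)+U_{T+1}(y)\big). \tag{4}
$$

Now exchange $B_j(x,a)$ and $B_j(y,a)$ for all $j$ and $a$. This preserves the law of the samples and maps $(U_k(x),U_k(y))$ to $(-U_k(y),-U_k(x))$. It therefore fixes $D$ and $\Gamma$ and changes the sign of $\bar U$.

It follows that $\mathbb E\bar U=0$. Together with $\hat g(x)\ge\frac12+W_{T+1}(x)/(2\tau)$, this proves the second claim. It also follows that

$$
\mathbb P(\bar U+D+\Gamma>6\varepsilon\tau)\ge\tfrac12\mathbb P(D+\Gamma>6\varepsilon\tau).
$$

On the event on the left, (4) gives $\max_{a\le2}\hat Q(x,a)>(g+\varepsilon)\tau$. Independently of this event, with probability at least $1/2$, no sample drawn at $z$ leaves $z$. In that case $X_k(z,\cdot)=g\tau_k$ for all $k$, and every exit action has $\hat Q(x,a)=g\tau$. When both events occur, $\hat\pi$ does not exit and $\hat g(x)>g+\varepsilon$. $\square$

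### 3.2 Lower bound for the sample complexity

Put $\delta_0=2^{-19}$. We call a scheme *$\varepsilon$-successful on $\mathcal M(H)$* if it has at least one of the three properties in Definition 2.2, with $\delta=\delta_0$.

**Theorem 3.2.** *Let $S,A\ge3$, $2\le H_1\le H_2$, $0<\varepsilon_1\le c/\log H_1$ and $0<\varepsilon_2\le c$. If a scheme of length $T$ is $\varepsilon_1$-successful on $\mathcal M(H_1)$ and $\varepsilon_2$-successful on $\mathcal M(H_2)$, then*

$$
T\ge c\,\frac{H_1}{\varepsilon_1^2}\cdot\frac{H_2}{\varepsilon_2}.
$$

*In particular, for $H\ge2$ and $\varepsilon\le c/\log H$, a scheme that is $\varepsilon$-successful on $\mathcal M(H)$ has $T\ge cH^2/\varepsilon^3$.*

The two factors have separate origins. To keep $D$ small, the index chain must make about $H_2/\varepsilon_2$ jumps. To keep $\Gamma$ small, a typical jump must be spread over about $H_1/\varepsilon_1^2$ indices. Since the chain is decreasing, these requirements multiply.

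We make this precise with three lemmas, proved in Supplement A.1. Write $a_k(q)=\mathbf E_k\min(N,1/q)$.

**Lemma 3.3.** *For every $k$,*

$$
\mathbb ED_k\ge\tfrac25a_k(q),\qquad(\mathbb ED_k^2)^{1/2}\le2a_k(q),\qquad\mathbb P\big(D_k\ge\tfrac15a_k(q)\big)\ge\tfrac1{100}.
$$

Let $C_1=2^{28}$ and $c_1=2^{-14}$. A pair $(n,q)$ is *admissible* if $nq\ge C_1$ or $(n,q)=(1,1/2)$.

**Lemma 3.4.** *Let $(n,q)$ be admissible. Suppose that $n$ indices $j$ satisfy $w_{kj}\ge v>0$ and $a_j(q)\ge1/(2q)$. Then*

$$
\mathbb P\Big(\min_s|Z_k(s)|\ge c_1v\sqrt{n/q}\Big)\ge c_1 .
$$

The last lemma concerns only the weights.

**Lemma 3.5.** *Let $H\ge1$ be an integer and $0<\varepsilon\le1/360$, and suppose that $\mathbf E\min(N,H)\le30\varepsilon\tau$. Put $K=960\,T\varepsilon/H$. Call $(k,j)$ useful if $w_{kj}>1/K$ and $\mathbf E_j\min(N,H)\ge H/2$. Then*

$$
\sum_{(k,j)\text{ useful}}o_kw_{kj}\ge\tau/2 .
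$$

*Proof of Theorem 3.2.* Rounding down, we may assume that $H_1$ and $H_2$ are powers of two. Let $i\in\{1,2\}$ and $q\in[1/H_i,1/2]$. By Theorem 3.1, success on $\mathsf M(q,\varepsilon_i)$ implies

$$
\mathbb P(D+\Gamma>6\varepsilon_i\tau)\le4\delta_0\qquad\text{or}\qquad\mathbb E(D+\Gamma)\le6\varepsilon_i\tau. \tag{5}
$$

*Step 1: the index chain is long.* Take $q=1/H_i$. Since $\Gamma\ge0$, either alternative in (5), combined with Lemma 3.3, gives

$$
\mathbf E\min(N,H_i)\le30\varepsilon_i\tau,\qquad i=1,2. \tag{6}
$$

So Lemma 3.5 applies with $(H_2,\varepsilon_2)$ and $K=960\,T\varepsilon_2/H_2$.

*Step 2: the total overestimation is small.* Let $v_{k,1}\ge v_{k,2}\ge\cdots$ be the useful weights in row $k$, continued by zeros. Fewer than $K$ of them are nonzero. For $q\in\mathcal Q=\{1/2,1/4,\dots,1/H_1\}$ define

$$
b_k(q)=\max\big\{v_{k,n}\sqrt{n/q}:(n,q)\text{ admissible}\big\},\qquad b(q)=\sum_ko_kb_k(q).
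$$

We claim that

$$
b(q)\le C\varepsilon_1\tau\qquad\text{for all }q\in\mathcal Q. \tag{7}
$$

Since $q\ge1/H_2$, we have $q\min(N,1/q)\ge\min(N,H_2)/H_2$. Every useful pair $(k,j)$ thus has $a_j(q)\ge1/(2q)$. By Lemma 3.4, the event $E_k=\{\min_s|Z_k(s)|\ge c_1b_k(q)\}$ has probability at least $c_1$. The variable $\sum_ko_kb_k(q)1_{E_k}$ lies in $[0,b(q)]$ and has mean at least $c_1b(q)$. Consequently,

$$
\mathbb E\Gamma\ge c_1^2b(q),\qquad\mathbb P\big(\Gamma\ge c_1^2b(q)/2\big)\ge c_1/2 .
$$

Under the second alternative in (5), the claim follows because $\mathbb ED\ge0$.

For the first alternative, Lemma 3.3 and (6) give $\mathbb E|D|\le60\varepsilon_1\tau$. By Markov's inequality, $|D|>240\varepsilon_1\tau/c_1$ has probability at most $c_1/4$. So with probability at least $c_1/4>4\delta_0$,

$$
D+\Gamma\ge c_1^2b(q)/2-240\varepsilon_1\tau/c_1 .
$$

The right side must then be at most $6\varepsilon_1\tau$, which proves (7).

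*Step 3: summing the useful weights.* Split the ranks $n$ into $[1,2C_1)$, the intervals $[C_1/q,2C_1/q)$ for $q\in\mathcal Q$, and $[2C_1H_1,\infty)$.

- The first range contributes at most $2C_1v_{k,1}\le2C_1b_k(1/2)$ to $\sum_nv_{k,n}$.
- The range belonging to $q$ contributes at most $(C_1/q)\,v_{k,C_1/q}\le\sqrt{C_1}\,b_k(q)$.
- In the last range $v_{k,n}\le b_k(1/H_1)/\sqrt{nH_1}$, and only $n<K$ matters. It contributes at most $2\sqrt{K/H_1}\,b_k(1/H_1)$.

Multiply by $o_k$, sum over $k$, and use Lemma 3.5 and (7):

$$
\tau/2\le C\big(\log H_1+\sqrt{K/H_1}\big)\varepsilon_1\tau .
$$

If $\varepsilon_1\log H_1$ is below a small enough constant, this forces $K\ge cH_1/\varepsilon_1^2$. Substituting the value of $K$ completes the proof. $\square$

The value of $\delta_0$ is immaterial. The theorem holds for any fixed $\delta<1$ once $S$ exceeds a constant depending on $\delta$. To see this, take many copies of $\{x,y\}$, and let $z$ return to a uniformly chosen copy with probability $(1-\delta)/(2AT)$. The events $\{\bar U+D+\Gamma>6\varepsilon\tau\}$ of the copies are independent. If no return is sampled, any one of them causes failure. With enough copies, $(\varepsilon,\delta)$-accuracy therefore again implies (5).

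### 3.3 Upper bound for the sample complexity

Consider (QL) with a constant step size $\eta\in(0,1]$ and a constant discount factor $\gamma=1-\beta$, where $\beta\in(0,1]$. Write $V_t=\max_aQ_t(\cdot,a)$. When $r\equiv1$, the iterate $Q_t$ equals

$$
\rho_t=\big(1-(1-\eta\beta)^t\big)/\beta .
$$

We take the running maximum $\hat Q=\max_{1\le t\le T}Q_t$ as output, so that $\tau=\rho_T$.

**Theorem 3.6.** *Let $H\ge1$, $\eta\beta T\ge1$ and $L=\log(2SAT/\delta)$, and put $R=2H+64\eta L/\beta^2$. For every MDP in $\mathcal M(H)$, with probability at least $1-\delta$, all states $s$ satisfy*

$$
g^*-g^{\hat\pi}(s)\le2\beta R+e^{-\eta\beta T},\qquad|\hat g(s)-g^*|\le2\beta R,\qquad|V_T(s)/\rho_T-g^*|\le2\beta R .
$$

All three left sides are at most one, so we may assume $\beta R\le1$. Set

$$
\lambda=\beta/24,\qquad\zeta=\eta L/\lambda\le\beta R/2,\qquad\alpha_{tk}=\eta(1-\eta)^{t-k},
$$

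and let $F_{s,a}(f)=P_{s,a}f+\lambda\operatorname{Var}_{s,a}(f)$. The next lemma is proved in Supplement A.2 by a quadratic change of variables that absorbs the variance of the sampling noise.

**Lemma 3.7.** *With probability at least $1-\delta$, for all $1\le t\le T$ and all $s,a$,*

$$
|V_t(s)-g^*\rho_t|\le R,\qquad Q_t(s,a)\le\sum_{k=1}^t\alpha_{tk}\big[r(s,a)+F_{s,a}(\gamma V_{k-1})\big]+\zeta .
$$

*Proof of Theorem 3.6.* Work on the event of Lemma 3.7, and let $\hat V=\max_{t\le T}V_t\ge0$. Since $\rho_t$ is nondecreasing, $|\hat V-g^*\rho_T|\le R$. Both claims about the gain follow from $\beta\rho_T\ge1-e^{-\eta\beta T}\ge1/2$.

The partial derivatives of $F_{s,a}$ are

$$
P(s'\mid s,a)\big[1+2\lambda(f(s')-P_{s,a}f)\big].
$$

Since $4\lambda R\le1$, the map $F_{s,a}$ is nondecreasing on the convex set of functions with span at most $2R$. Hence $F_{s,a}(\gamma V_{k-1})\le F_{s,a}(\gamma\hat V)$.

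For each $s$, apply Lemma 3.7 to $a=\hat\pi(s)$ at a time when $Q_t(s,a)=\hat V(s)$. Write $r$, $P$ and $\operatorname{Var}$ for the quantities under $\hat\pi$. The weights sum to at most one, and $r+F(\gamma\hat V)\ge0$. We obtain

$$
\hat V\le r+\gamma P\hat V+\lambda\operatorname{Var}(\hat V)+\zeta. \tag{8}
$$

Let $\mu$ be any invariant distribution of $P$. Put $v=\mu(\operatorname{Var}(\hat V))$ and $f=\hat V-\min\hat V\in[0,2R]$. By invariance and (8),

$$
v=\mu\big(f^2-(Pf)^2\big)\le4R\,\mu\big((\hat V-P\hat V)_+\big)\le4R(1+\zeta+\lambda v)\le6R+v/6 .
$$

Thus $v\le8R$. Integrating (8) against $\mu$ now gives

$$
\mu(r)\ge\beta\mu(\hat V)-\lambda v-\zeta\ge g^*\beta\rho_T-\beta R-\tfrac13\beta R-\tfrac12\beta R\ge g^*-e^{-\eta\beta T}-2\beta R .
$$

Each $g^{\hat\pi}(s)$ equals $\mu(r)$ for some invariant $\mu$. $\square$

### 3.4 Discussion of theoretical results

**Corollary 3.8.** *Let $S,A\ge3$, $H\ge2$ and $\delta\le\delta_0$. The following statements hold both for policies and for the gain.*

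*(i) For $\varepsilon\le c/\log H$, the least length $T^*$ of a scheme that is $(\varepsilon,\delta)$-accurate on $\mathcal M(H)$ satisfies*

$$
c\,\frac{H^2}{\varepsilon^3}\le T^*\le C\,\frac{H^2}{\varepsilon^3}\log^2\frac{SAH}{\varepsilon\delta}.
$$

*(ii) For $T\ge\max(3,L\log T)$, a single scheme has accuracy $CH(L\log T/T)^{1/3}$ on $\mathcal M(H)$ for every $H$. Conversely, if a scheme has accuracy $\Lambda T^{-1/3}\le c$ on $\mathcal M(2)$ and accuracy $\varepsilon\le c$ on $\mathcal M(H)$, then $\varepsilon\ge cH\Lambda^{-2}T^{-1/3}$.*

*Proof.* With $\eta=\log T/(\beta T)$, the errors in Theorem 3.6 are at most

$$
4\beta H+\frac{128L\log T}{\beta^2T}+\frac1T .
$$

For (i), take $\beta=(L\log T/(HT))^{1/3}$. If $T\ge\max(3,H^2L\log T)$, then $\beta,\eta\le1$ and the error is at most $133(H^2L\log T/T)^{1/3}$. For (ii), take $\beta=(L\log T/T)^{1/3}$. The lower bounds are Theorem 3.2 with $H_1=H_2=H$ and with $(H_1,H_2)=(2,H)$, respectively. $\square$

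Q-learning thus misses the minimax rate by a factor $H/\varepsilon$, up to logarithms. The loss found by Li et al. (2024) in the discounted problem does not grow as $\varepsilon\to0$. Here the required depth $H/\varepsilon$ grows with the precision, so the exponent of $\varepsilon$ changes. The variance-reduced methods of Zhang and Xie (2023) and Lee et al. (2025) evaluate differences of value functions on common samples, which places them outside Definition 2.1.

Additional independent noise cannot reduce the bias.

**Proposition 3.9.** *In (QL), replace $\eta_t$ by a random table $\Theta_t\in[0,1]^{S\times A}$ whose entries all have mean $\eta_t$. Replace $r$ by $r+\nu_t$, with $\nu_t$ centered. Suppose that all the tables $\Theta_t,\nu_t$ are independent of each other and of the transitions. Then the resulting iterates $Q'_t$ satisfy $\mathbb E\Phi(Q'_T)\ge\mathbb E\Phi(Q_T)$ for every convex nondecreasing $\Phi$.*

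*Proof.* Let $\bar Q_t$ be the conditional expectation of $Q'_t$ given all transitions. Each $\mathcal T_t$ is entrywise convex, so

$$
\bar Q_t\ge(1-\eta_t)\bar Q_{t-1}+\eta_t\mathcal T_t(\gamma_t\bar Q_{t-1}).
$$

Each $\mathcal T_t$ is also monotone, so $\bar Q_t\ge Q_t$ by induction. The conditional Jensen inequality gives the claim. $\square$

Take $\Phi(Q)=\max_aQ(x,a)/\tau$, with $\tau$ the normalization of (QL). In the range of Theorem 3.2, an upward bias of at most $\varepsilon$ then still requires $T\ge cH^2/\varepsilon^3$. This includes asynchronous Q-learning that updates one independent, uniformly random pair per step.

Several ingredients of our proofs have precedents.

- Duplicated actions drive the discounted lower bounds of Li et al. (2024) and Salgia and Chi (2024), which treat specific families of step sizes. Theorem 3.1 and Lemma 3.5 are what allow arbitrary weights here.
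- Bravo and Contreras (2024) prove an $\Omega(\varepsilon^{-3})$ bound for abstract nonexpansive maps with a bounded-variance oracle. Their hard instance is not an MDP with a generative model.
- Keeping record values to obtain a one-sided inequality such as (8) is related to the monotonicity technique of Sidford et al. (2018) and to pessimistic Q-learning (Shi et al., 2022). We use the records only in the output.
- The bound on $v$ is a total-variance argument (cf. Azar et al., 2013; Zurek and Chen, 2024).
- Proposition 3.9 is a comparison in increasing convex order (cf. Shaked and Shanthikumar, 2007). Z. Jiao and Keller-Ressel (2024) use convex order to compare homogenized stochastic gradient descent with a less noisy process that has the same drift.

## 4 Conclusion

Up to logarithms, average-reward Q-learning needs $SAH^2/\varepsilon^3$ samples. Schedules that keep the rate $\varepsilon^{-3}$ without knowing the span need $SAH^3/\varepsilon^3$. The iteration must be deep enough to see the long-run reward, each level must average enough samples to control overestimation, and no choice of weights prevents these costs from multiplying.

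Our results have three limitations. The policy guarantee uses the running maximum, and we have not shown that the greedy policy of the last iterate attains the same rate. The lower bound does not cover data-dependent or negative weights, or double Q-learning. Finally, the hard MDPs have a small span but a large diameter, so the complexity in terms of the diameter remains open.

## A Supplementary material

### A.1 Proofs of the lemmas for the lower bound

*Proof of Lemma 3.3.* Unrolling the recursion gives

$$
D_k=\mathbf E_k\sum_{n=0}^{N-1}\prod_{i=1}^nm_{\omega_i}.
$$

Along a fixed path the factors are independent, with

$$
\mathbb Em_j=1-2q,\qquad\mathbb Em_j^2=1-3q+3q^2\le(1-q/2)^2 .
$$

The inner sum therefore has mean

$$
\frac{1-(1-2q)^N}{2q}\ge\frac{1-e^{-2qN}}{2q}\ge\tfrac25\min(N,1/q).
$$

Its $L^2$ norm is at most $\sum_{n<N}(1-q/2)^n\le2\min(N,1/q)$. Averaging over paths, with Minkowski's inequality for the norm, proves the first two claims.

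If $a_k(q)=0$, then $D_k=0$ and the third claim is trivial. Otherwise the Cauchy–Schwarz inequality gives

$$
\mathbb P\big(D_k\ge\tfrac12\mathbb ED_k\big)\ge\frac{(\mathbb ED_k)^2}{4\,\mathbb ED_k^2}\ge\frac1{100}.\qquad\square
$$

*Proof of Lemma 3.4.* Call one of the $n$ given indices $j$ *large* if $D_j\ge1/(10q)$. This event depends only on the rounds before $j$, and by Lemma 3.3 it has probability at least $1/100$.

Let $G$ be the number of large indices. Let $n_s$ be the number of large indices with $B_j(s,1)\ne B_j(s,2)$. We first show that

$$
\mathbb P\big(\min(n_x,n_y)\ge qn/400\big)\ge1/400. \tag{9}
$$

If $(n,q)=(1,1/2)$, then $n_x=n_y=1$ with probability at least $\frac1{100}\cdot\frac14$.

Suppose instead that $nq\ge C_1$. Since $G\le n$ and $\mathbb EG\ge n/100$, we have $\mathbb P(G\ge n/200)\ge1/200$. Put $p=2q(1-q)\in[q,2q]$. Then $n_s-pG$ is a sum of martingale differences with variance at most $2qn$. By Chebyshev's inequality,

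$$
\mathbb P(n_s<pG-qn/400)\le\frac{320000}{qn}\le\frac1{800}.
$$

A union bound over $s\in\{x,y\}$ gives (9).

Now condition on all the sums $B_j(s,1)+B_j(s,2)$. They determine every $D_j$, as well as $n_x$ and $n_y$. Conditionally, the nonzero differences $B_j(s,1)-B_j(s,2)$ are independent symmetric signs. So $Z_k(x)$ and $Z_k(y)$ are independent Rademacher sums.

On the event in (9), each sum has variance at least

$$
\frac{qn}{400}\cdot\frac{v^2}{100q^2}=\frac{v^2n}{40000\,q}.
$$

The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality, its modulus is at least half its standard deviation with probability at least $3/16$. Hence $\min_s|Z_k(s)|\ge v\sqrt{n/q}/400$ with probability at least $(3/16)^2/400>c_1$. $\square$

*Proof of Lemma 3.5.* The sum in the lemma is the expected number of useful jumps, and the expected number of all jumps is $\tau$. Put $\theta=\mathbf E\min(N,H)\le\tau/12$. Every jump that is not useful belongs to one of three classes.

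*Jumps to an index $j$ with $\mathbf E_j\min(N,H)<H/2$.* From such an index, fewer than $H$ further jumps occur with probability at least $1/2$. On any path, exactly $\min(N,H)$ jumps are followed by fewer than $H$ further jumps. By the Markov property, this class has expected size at most $2\theta$.

*The first $H$ jumps.* Their expected number is $\theta$.

*Later jumps with $w_{kj}\le1/K$.* Let $\ell_k$ be the total mass of such weights in row $k$. Let $o'_k$ be the probability that $\omega_n=k$ for some $H\le n\le N$. The class has expected size $\sum_ko'_k\ell_k$, and $\sum_ko'_k\le\tau$.

Of the mass $\ell_k$, at most $t/K$ lies on indices with $k-j\le t$. Therefore

$$
\sum_jw_{kj}(k-j)\ge\int_0^\infty(\ell_k-t/K)_+\,dt=\frac{K\ell_k^2}2 .
$$

The chain travels a total distance of at most $T$, so

$$
\frac K2\sum_ko'_k\ell_k^2\le\mathbf E\big[(\omega_H-\omega_N)1_{\{N\ge H\}}\big]\le\frac{T\theta}H\le\frac{30\,T\varepsilon\tau}H .
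$$

By the choice of $K$, this says $\sum_ko'_k\ell_k^2\le\tau/16$. The Cauchy–Schwarz inequality then gives $\sum_ko'_k\ell_k\le\tau/4$.

Together, the three classes have expected size at most $3\theta+\tau/4\le\tau/2$. $\square$

### A.2 Proof of the lemma for the upper bound

*Proof of Lemma 3.7.* Normalize $h$ so that $0\le h\le H$. Put $\tilde Q_t=Q_t-g^*\rho_t$ and $f_t=V_t-g^*\rho_t$. Unrolling (QL) for the rewards $r$ and for the rewards $1$ gives

$$
\tilde Q_t(s,a)=\sum_{k=1}^t\alpha_{tk}\big[r(s,a)-g^*+\gamma f_{k-1}(s_k(s,a))\big]. \tag{10}
$$

*Concentration.* Fix $t,s,a$. Let $I_k$ be the indicator of $\|f_{k-1}\|_\infty\le R$, and define the martingale differences

$$
\xi_k=I_k\gamma\big(f_{k-1}(s_k(s,a))-P_{s,a}f_{k-1}\big).
$$

Their conditional variances are $\sigma_k^2=I_k\operatorname{Var}_{s,a}(\gamma f_{k-1})$. We have $\alpha_{tk}\le\eta$ and $|\lambda\alpha_{tk}\xi_k/\eta|\le2\lambda R\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then shows that

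$$
\mathbb E\exp\Big(\frac\lambda\eta\sum_k\alpha_{tk}\big(\pm\xi_k-\lambda\sigma_k^2\big)\Big)\le1 .
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\Big|\sum_k\alpha_{tk}\xi_k\Big|\le\lambda\sum_k\alpha_{tk}\sigma_k^2+\zeta\qquad\text{for all }t,s,a. \tag{11}
$$

We work on this event. It suffices to prove $\|f_t\|_\infty\le R$ for all $t$. Indeed, all $I_k$ then equal one, and (11) gives the second claim of the lemma.

*Change of variables.* Let $\varphi_\pm(u)=u\pm2\lambda u^2$. Since $\lambda R\le1/24$, both functions are increasing and 2-Lipschitz on $[-2R,2R]$. Put $\kappa=6\lambda R+2\zeta$, and note that

$$
H+\kappa/\beta=H+R/4+48\eta L/\beta^2\le R .
$$

We prove by induction that

$$
\varphi_+(f_t)\le h+\kappa/\beta,\qquad\varphi_-(f_t)\ge h-H-\kappa/\beta. \tag{12}
$$

Since $\varphi_-(u)\le u\le\varphi_+(u)$, these inequalities imply $\|f_t\|_\infty\le R$. They hold for $f_0=0$.

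Assume (12) before time $t$, and fix $s,a$. Define an auxiliary random variable $\Xi$ as follows. For each $k\le t$ and each state $s'$, it takes the value $r(s,a)-g^*+\gamma f_{k-1}(s')$ with probability $\alpha_{tk}P(s'\mid s,a)$. With the remaining probability it is zero. We write $\mathsf E$ and $\mathsf{Var}$ for its mean and variance, with the samples held fixed.

Both $\Xi$ and $\tilde Q_t(s,a)$ lie in $[-2R,2R]$. By (10), (11) and the law of total variance,

$$
|\tilde Q_t(s,a)-\mathsf E\,\Xi|\le\lambda\,\mathsf{Var}\,\Xi+\zeta .
$$

Moreover, $\mathsf E\varphi_\pm(\Xi)=\varphi_\pm(\mathsf E\,\Xi)\pm2\lambda\,\mathsf{Var}\,\Xi$. When we apply the Lipschitz bound, the variance terms cancel:

$$
\varphi_+(\tilde Q_t(s,a))\le\mathsf E\varphi_+(\Xi)+2\zeta,\qquad\varphi_-(\tilde Q_t(s,a))\ge\mathsf E\varphi_-(\Xi)-2\zeta .
$$

For $|d|\le1$ and $|u|\le R$ we have $(d+\gamma u)^2\le\gamma u^2+3R$. Consequently,

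$$
\varphi_+(\tilde Q_t(s,a))\le\sum_k\alpha_{tk}\big[r(s,a)-g^*+\gamma P_{s,a}\varphi_+(f_{k-1})\big]+\kappa, \tag{13}
$$

$$
\varphi_-(\tilde Q_t(s,a))\ge\sum_k\alpha_{tk}\big[r(s,a)-g^*+\gamma P_{s,a}\varphi_-(f_{k-1})\big]-\kappa. \tag{14}
$$

By (1), (12) and $h\ge0$, each bracket in (13) is at most $h(s)+\gamma\kappa/\beta$, which is nonnegative. The weights sum to at most one, so $\varphi_+(\tilde Q_t(s,a))\le h(s)+\kappa/\beta$ for every $a$. Taking a greedy action gives the first inequality in (12).

In (14), take an action that attains the maximum in (1). Since $h-H\le0$, each bracket is at least $h(s)-H-\gamma\kappa/\beta$, which is nonpositive. Hence

$$
\varphi_-(f_t(s))\ge\varphi_-(\tilde Q_t(s,a))\ge h(s)-H-\kappa/\beta .
$$

This is the second inequality in (12), and the induction is complete. $\square$
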